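# Global existence and finite time blow-up for a damped second order flow in image denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baravdish, Svensson, Gulliksson and Zhang proved that their damped flow, a wave equation with a Gaussian-regularized $p$-Laplace operator, has a unique solution for a short time if the initial image lies in $H^2$. We study how long the solution lives, extending the image by zero in the Gaussian smoothing. For $1\le p\le2$ and $H^1$ images on a bounded Lipschitz domain, the solution is global when the damping parameter is at least an explicit multiple of the $L^2$ distance of the image from its mean. It converges exponentially when the inequality is strict. Some restriction is necessary. For every $1\le p<2$ and every damping parameter, on annuli and spherical shells whose outer radius avoids a discrete set, we construct images of any prescribed finite smoothness whose solutions become unbounded in $L^1$ in finite time.

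*Keywords:* damped flow; image denoising; global existence; blow-up; parametric resonance.

*Math Subject Classification:* 35A01, 35A02, 35B44, 35L72, 94A08.

## 1. Introduction.

Recorded images carry noise. A common way to remove it is to let the image evolve under a partial differential equation that smooths flat regions and spares edges. Perona & Malik (1990) used a diffusivity $g$ that decreases with the size of the gradient. Catté et al. (1992) obtained a well-posed model by evaluating $g$ on a blurred image:
$$u_t=\operatorname{div}\big(g(|\nabla G_\sigma\star u|)\nabla u\big),\qquad G_\sigma(x)=(2\pi\sigma)^{-N/2}e^{-|x|^2/(2\sigma)}.\tag{1.1}$$
Ratner & Zeevi (2007) replaced diffusion by a damped wave equation. Combining these ideas, Baravdish et al. (2019) studied the damped flow
$$\begin{cases}u_{tt}+\eta u_t-\operatorname{div}(a[u]\nabla u)=0&\text{in }\Omega\times(0,T),\\ u(\cdot,0)=u_0,\quad u_t(\cdot,0)=0&\text{in }\Omega,\\ \partial_nu=0&\text{on }\partial\Omega,\end{cases}\tag{1.2}$$
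where $\eta,\varepsilon,\sigma>0$, $p\in[1,2]$, and
$$a[u]=g(|\nabla G_\sigma\star u|),\qquad g(s)=(\varepsilon+s^2)^{(p-2)/2}.$$
They do not specify the values of $u$ outside $\Omega$. We take these to be zero throughout, so that $|\nabla G_\sigma\star u|(x)=|\int_\Omega\nabla G_\sigma(x-y)u(y)\,dy|$.

Their main theorem gives a unique weak solution if $u_0\in H^2(\Omega)$ and $T$ is small in terms of $\|u_0\|_{H^1}$. Their analysis of long-term behavior and stopping rules then takes global existence as an assumption. The difficulty is that (1.2) is not a gradient system for $p<2$. The direct estimate for its energy $H$ is $H'\le CH^{3/2}$, which permits blow-up.

Related models have been treated with Schauder's theorem. Cao et al. (2010) considered the Perona–Malik diffusivity, and Majee et al. (2025) considered variable exponents. For a model with an additional gray level factor, Majee et al. (2020) state existence for positive $H^2$ images without restricting $T$. Their energy bound, however, depends on the radius of the set in which the fixed point is sought (Lemma 3.2 of the arXiv version), so the argument does not supply an invariant set for (1.2) on long intervals. Dong et al. (2021) study second order total variation and curvature flows, which have a different structure. For (1.2) with $p<2$, we know of no earlier proof of global existence and no earlier example of blow-up.

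In this paper we obtain both. Let $\bar u_0$ be the mean of $u_0$, and put
$$\kappa=\frac{(2-p)\sqrt{N+2}}{8\sigma(4\pi\sigma)^{N/4}}\,\varepsilon^{(p-4)/4}.\tag{1.3}$$
On a bounded Lipschitz domain, every $u_0\in H^1(\Omega)$ gives a unique maximal solution. This solution is global if
$$\kappa\|u_0-\bar u_0\|_{L^2(\Omega)}\le\eta.\tag{1.4}$$
Condition (1.4) involves no derivative of the noisy image, and $\kappa$ does not depend on $\Omega$. When (1.4) fails, we give an explicit lower bound for the life span.

We then show that (1.4) cannot simply be dropped. Let $p<2$, let $\eta,\varepsilon,\sigma>0$ be arbitrary, and let $\Omega=\{R_1<|x|<R_2\}$ with $R_2$ outside a discrete set. For every finite $k$, some $u_0\in C_c^k(\Omega)$ has a solution that becomes unbounded in $L^1$ in finite time. Thus Gaussian smoothing, which makes (1.1) globally well-posed, does not do the same for (1.2).

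We draw on several known ideas. Letting the damping dominate the variation of the coefficient is familiar from Kirchhoff equations (Brito, 1982; Yamada, 1982). Amplification by a rapidly oscillating wave speed goes back to Colombini et al. (1979), where the speed is prescribed; here the solution must generate it. We also use sidewise energy estimates and duality, as in Saraç & Zuazua (2021), and the iteration of Ovsyannikov (1965).

Section 2 treats existence, uniqueness and the life span, and Section 3 treats convergence to the mean. Section 4 constructs regular images that produce singular boundary values in a linear problem. Section 5 turns them into blow-up solutions, and Section 6 concludes.

## 2. Well-posedness of the flow: Global existence and life span.

Let $\Omega\subset\mathbf R^N$, $N\ge2$, be a bounded connected Lipschitz domain. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and product, and $\langle\cdot,\cdot\rangle$ for duality.

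**Definition 2.1.** The space $\mathcal U_T$ consists of all $u\in L^\infty(0,T;H^1(\Omega))$ with $u_t\in L^\infty(0,T;L^2(\Omega))$ and $u_{tt}\in L^\infty(0,T;H^1(\Omega)^*)$. A weak solution of (1.2) on $[0,T]$ is a function $u\in\mathcal U_T$ that takes the initial values and satisfies, with $b=a[u]$,
$$\langle u_{tt},\varphi\rangle+\eta(u_t,\varphi)+(b\nabla u,\nabla\varphi)=0\qquad\text{for all }\varphi\in H^1(\Omega)\text{ and a.e. }t.\tag{2.1}$$
A solution on $[0,T_*)$ is a solution on every $[0,T]$ with $T<T_*$.

We use the following linear result (Lions & Magenes, 1972, Chapter 3, Section 8, applied to $e^{\eta t/2}u$).

**Theorem 2.2.** *Let $b\in C^1([0,T];L^\infty(\Omega))$ and $b\ge c>0$. For initial values in $H^1\times L^2$, equation (2.1) has a unique solution in $\mathcal U_T$. It belongs to $C([0,T];H^1)\cap C^1([0,T];L^2)$, and*
$$H:=\|u_t\|^2+\int_\Omega b|\nabla u|^2\quad\text{satisfies}\quad H'=-2\eta\|u_t\|^2+\int_\Omega b_t|\nabla u|^2.\tag{2.2}$$

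Since $\mathcal U_T\subset C^1([0,T];H^1(\Omega)^*)$, the theorem applies to $b=a[u]$ for every $u\in\mathcal U_T$. Taking $\varphi=1$ shows that the condition $\int_\Omega u_t=0$ is preserved.

We shall work with an energy one derivative below $H$. For $f\in H^1(\Omega)^*$ with $\langle f,1\rangle=0$, let $\mathcal N_bf\in H^1(\Omega)$ be the function of mean zero such that $(b\nabla\mathcal N_bf,\nabla\varphi)=\langle f,\varphi\rangle$ for all $\varphi$. Put
$$z=\mathcal N_bu_t,\qquad K=\int_\Omega b|\nabla z|^2,\qquad E=\|u-\bar u\|^2+K.$$

**Lemma 2.3.** *Let $b$ be as in Theorem 2.2. Suppose that $u\in\mathcal U_T$ satisfies $\int_\Omega u_t=0$ and solves (2.1) with right-hand side $\langle h,\varphi\rangle$, where $h\in L^\infty(0,T;H^1(\Omega)^*)$. Then*
$$E'=-2\eta K-\int_\Omega b_t|\nabla z|^2+2\langle h,z\rangle.\tag{2.3}$$
*If $b=a[u]$, then also*
$$|b_t|\le2\kappa\sqrt K\,b.\tag{2.4}$$

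*Proof.* For fixed $f_1,f_2$, differentiating the equation that defines $\mathcal N_b$ gives
$$\frac d{dt}\langle f_1,\mathcal N_bf_2\rangle=-\int_\Omega b_t\nabla\mathcal N_bf_1\cdot\nabla\mathcal N_bf_2.\tag{2.5}$$
As $K=\langle u_t,\mathcal N_bu_t\rangle$, we get $K'=2\langle u_{tt},z\rangle-\int_\Omega b_t|\nabla z|^2$. The equation gives $\langle u_{tt},z\rangle=-\eta K-(u_t,u-\bar u)+\langle h,z\rangle$, and (2.3) follows.

Let $w(x)=\int_\Omega\nabla G_\sigma(x-y)u(y)\,dy$. Then
$$\frac{|b_t|}b=(2-p)\frac{|w\cdot w_t|}{\varepsilon+|w|^2}\le\frac{2-p}{2\sqrt\varepsilon}|w_t|.$$
Test the equation for $z$ with $e\cdot\nabla G_\sigma(x-\cdot)$, where $e$ is a unit vector. Since $b\le\varepsilon^{(p-2)/2}$, this yields $|w_t|\le\varepsilon^{(p-2)/4}\sqrt K\,\|\nabla\partial_1G_\sigma\|_{L^2(\mathbf R^N)}$. By Plancherel's theorem, the square of the last norm is $(N+2)(4\pi\sigma)^{-N/2}/(4\sigma^2)$. This proves (2.4). ∎

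We can now state the first main result.

**Theorem 2.4.** *Let $p\in[1,2]$, $u_0\in H^1(\Omega)$ and $m=\|u_0-\bar u_0\|$. Problem (1.2) has a unique maximal weak solution $u\in C([0,T_*);H^1)\cap C^1([0,T_*);L^2)$.*

*(i) If $\kappa m\le\eta$, then $T_*=\infty$ and $\|u(t)-\bar u_0\|\le m$ for all $t$.*

*(ii) If $\kappa m>\eta$, then*
$$T_*\ge\frac1\eta\log\frac{\kappa m}{\kappa m-\eta}\ge\frac1{\kappa m}.$$

*Proof.* **Existence.** We allow an initial velocity $u_1$ of mean zero, with $\|u_0\|_{H^1}+\|u_1\|\le R$. In this step, constants may depend on $R$. Let $T\le1$, and consider the functions $v\in C^1([0,T];L^2)$ with $v(0)=u_0$ and $\|v_t\|^2\le2(1+g(0))R^2$. For these, $c\le a[v]\le g(0)$ and $|\partial_ta[v]|\le C$.

Let $Pv$ solve (2.1) with $b=a[v]$. By (2.2), $H(t)\le e^{Ct}(1+g(0))R^2$. Hence, for small $T$, the map $P$ preserves this class and its range is bounded in $\mathcal U_T$.

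Apply (2.3) to $Pv_1-Pv_2$, with $b=a[v_1]$ and $\langle h,\varphi\rangle=((a[v_2]-a[v_1])\nabla Pv_2,\nabla\varphi)$. Since $\|a[v_1]-a[v_2]\|_{L^\infty}\le C\|v_1-v_2\|$, we obtain
$$E'\le CE+C\|v_1-v_2\|^2,\qquad E(0)=0.\tag{2.6}$$
For small $T=T(R)$, the iterates of $P$ therefore converge in $C([0,T];L^2)$ and weakly-$*$ in $\mathcal U_T$. Their coefficients converge uniformly, so the limit is a weak solution. Theorem 2.2 gives its continuity in time.

**Uniqueness.** For two solutions with the same data, (2.6) becomes $E'\le CE$. Hence they coincide.

**Life span.** By (2.3) and (2.4),
$$E'\le-2(\eta-\kappa\sqrt K)K\le2(\kappa\sqrt E-\eta)_+E,\qquad E(0)=m^2.\tag{2.7}$$
By comparison, $\sqrt E\le Y$, where $Y'=(\kappa Y-\eta)_+Y$ and $Y(0)=m$. In case (i), $Y\equiv m$. In case (ii), $1/Y=\kappa/\eta+(1/m-\kappa/\eta)e^{\eta t}$, so $Y$ is finite before the stated time.

It remains to see that $K$ is unbounded if $T_*<\infty$. Otherwise $H'\le2\kappa\sqrt KH$ would bound $H$, and hence $\|u_t\|$ and $\|u\|$. Then $a[u]$ would be bounded below and $\|\nabla u\|$ bounded above. The first step would continue $u$ past $T_*$, a contradiction. ∎

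## 3. Long-term behavior of the damped flow.

If (1.4) is strict, we obtain exponential decay without assuming global existence.

**Theorem 3.1.** *In Theorem 2.4, suppose that $\kappa m<\eta$. There are $C,c>0$, depending on $u_0$, $\Omega$ and the model parameters, such that*
$$\|u(t)-\bar u_0\|_{H^1}+\|u_t(t)\|\le Ce^{-ct}\qquad(t\ge0).$$

*Proof.* Since $\|u\|$ is bounded, $b=a[u]$ is bounded below. By (2.7) and (2.4), $E'\le-2(\eta-\kappa m)K$ and $|b_t|\le2\eta b$. Put $F=(u_t,\mathcal N_b(u-\bar u))$. Then $|F|\le C\sqrt K\|u-\bar u\|$, and (2.5) gives
$$F'=K-\|u-\bar u\|^2-\eta F-\int_\Omega b_t\nabla z\cdot\nabla\mathcal N_b(u-\bar u)\le CK-\tfrac12\|u-\bar u\|^2.$$
For small $\theta>0$, the function $E+\theta F$ is comparable to $E$ and has derivative at most $-cE$. In particular $K\to0$.

Next, Poincaré's inequality gives $(u_t,u-\bar u)'\le C\|u_t\|^2-\frac12\int_\Omega b|\nabla u|^2$. For small $\theta$, the function $H+\theta(u_t,u-\bar u)$ is therefore comparable to $H$ and has derivative at most $(2\kappa\sqrt K-c)H$. As $K\to0$, the claim follows. ∎

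## 4. A linear problem with prescribed boundary values.

From now on $1\le p<2$, an integer $k\ge2$ is fixed, $\Omega=\{R_1<|x|<R_2\}$ with $R_1>0$, and all images are radial. Put
$$\mu=r^{N-1},\quad D=\partial_t^2+\eta\partial_t,\quad\mathcal Au=\mu^{-1}(\mu au_r)_r,\quad\Gamma(r,s)=\int_{S^{N-1}}G_\sigma(r\mathbf e_1-s\theta)\,d\theta.$$
The function $\Gamma$ is symmetric and entire. The equation in (1.2) becomes
$$Du=\mathcal Au,\qquad a=g(W[u]),\qquad W[u](r)=\int_{R_1}^{R_2}\Gamma_r(r,s)u(s)\mu(s)\,ds.\tag{4.1}$$
Let $\nu_1\varphi=\varphi'(R_1)$ and $\nu_2\varphi=-\varphi'(R_2)$. Define $\phi=(\phi_1,\phi_2)$ by $\phi_j(r)=\nu_j\Gamma_r(r,\cdot)$, and write $j'=3-j$. We assume
$$\Gamma_{rs}(R_1,R_2)\ne0,\tag{4.2}$$
which says that $\phi_{j'}(R_j)\ne0$.

By Fourier inversion,
$$\Gamma(r,s)=c\int_{\mathbf R^N}e^{-\sigma|\zeta|^2/2}\mathcal J(r|\zeta|)\mathcal J(s|\zeta|)\,d\zeta,\qquad\mathcal J(z)=\int_{S^{N-1}}\cos(z\theta_1)\,d\theta.$$
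Thus $(\Gamma_{rs}(R_i,R_j))$ is the Gram matrix of the two functions $|\zeta|\mathcal J'(R_i|\zeta|)$. They are independent, because the coefficients of $z$ and $z^3$ in $\mathcal J'$ are nonzero. Hence the matrix $(\phi_j(R_i))$ is invertible. Also $\Gamma_{rs}(R_1,R_1)>0$, so for given $R_1$, condition (4.2) excludes only a discrete set of radii $R_2$.

The plan is as follows. Section 5 will show that boundary values $\mu au(R_j,t)=Dy_j(t)$ force $W[u]=y\cdot\phi+\rho$ with a small remainder $\rho$. We choose a signal $y$ that has no limit at a time $T$, and treat $\rho$ as given. We then seek an image that produces these boundary values. The image turns out to be regular because the two spheres assist each other. An oscillation at one sphere modulates the wave speed at the other, where the speed has been made small. There it amplifies waves much shorter than those needed to produce the oscillation.

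**The signal.** Choose $M>0$ so large that
$$c_*:=\sqrt{g(M)}\le10^{-7}(k+8)^{-1}\sqrt{g(0)}.\tag{4.3}$$
Choose $Y^j\in\mathbf R^2$ with $Y^j\cdot\phi(R_j)=M$ and $Y^j\cdot\phi(R_{j'})=0$. Let $n_0$ be a large integer. With each *level* $n\ge n_0$ associate
$$\xi=2^n,\quad\tau=\xi^{-2/3},\quad\delta=\xi^{-1/30},\quad Q=\lceil\delta^{-2}\rceil,\quad\ell=\tau/Q\asymp\xi^{-11/15},\quad\omega_q=10c_*\xi q/Q.$$
Let $\beta(z)=\exp(-\frac1z-\frac1{1-z})$ and $\beta_1(z)=\int_0^z\beta\big/\int_0^1\beta$. Note that $|\beta|\le1$ for $0<\operatorname{Re}z<1$.

The signal $y:[0,T)\to\mathbf R^2$ begins with a pause of length $2^{-2n_0/3}$, on which $y=0$. The pause is followed by the blocks $(n_0,1),(n_0,2),(n_0+1,1),\dots$ Block $(n,j)$ consists of the following *elementary intervals*, on each of which $z\in(0,1)$ denotes rescaled time:

1. a *ramp* of length $\tau$, on which $y=\beta_1(z)Y^j$;
2. *bursts* $q=1,\dots,Q$ of length $\ell$, on which $y=Y^j+\delta\beta(z)\cos(2\omega_qt)\,\mathbf e_{j'}$;
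3. a ramp of length $\tau$, on which $y=(1-\beta_1(z))Y^j$.

We count the pause as a ramp of level $n_0$. The total length is $T\asymp2^{-2n_0/3}$, and $y$ is bounded and smooth on $[0,T)$. Let $T_n$ be the time at which level $n$ ends. There $y$ vanishes to infinite order.

For an open elementary interval $I$ of level $n$, put $\hat I=\{t:\operatorname{Re}t\in I,\ |\operatorname{Im}t|<h\}$, where
$$h=\xi^{-5/6}\ \text{ for ramps},\qquad h=\frac{\log\xi}{1200\,c_*\xi}\ \text{ for bursts}.\tag{4.4}$$
The signal is holomorphic on $\hat I$. For a ramp, $|y(t)-y(\operatorname{Re}t)|\le C\xi^{-1/6}$ on $\hat I$. For a burst, $|y(t)-Y^j|\le\xi^{-1/60}$ on $\hat I$.

**The coefficients.** Let $\mathcal O_d$ be the complex $d$-neighborhood of $[R_1,R_2]$. For $\rho_0,d>0$, let $\mathcal K$ be the set of functions $\rho$ on $\mathcal O_d\times([0,T)\cup\bigcup\hat I)$ such that:

- $\rho$ is holomorphic in $r$, and jointly holomorphic on each $\mathcal O_d\times\hat I$;
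- $\rho$ is real for real arguments, and $|\rho|\le\rho_0$;
- on the real interval $[0,T)$, $\rho(r,\cdot)\in C^{1,1}$, $\rho_t(r,0)=0$ and $|\rho_{tt}|\le1/T$, so that $|\rho_t|\le1$.

By the Arzelà–Ascoli, Montel and identity theorems, $\mathcal K$ is a nonempty compact convex subset of $C([R_1,R_2]\times[0,T])$. Convergence in $\mathcal K$ implies uniform convergence of each $r$-derivative on $\mathcal O_{d/2}\times[0,T)$. For $\rho\in\mathcal K$ we set
$$a=g(y\cdot\phi+\rho).\tag{4.5}$$

The real values of $y\cdot\phi$ lie in a compact interval independent of $n_0$, and $g$ is positive and analytic on $\mathbf R$. We can therefore fix $\rho_0$ small, and then $d<\frac12\min(1,R_1,R_2-R_1)$ small, so that the following hold for all large $n_0$.

- **(A1)** $a$ is holomorphic wherever $\rho$ is, and $c\le\operatorname{Re}a\le|a|\le C$.
- **(A2)** $c_*^2/4\le g\le4c_*^2$ and $g'\ne0$ on $[M-\rho_0,M+\rho_0]$.
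- **(A3)** If $I$ is a burst of a block $(n,j')$, then $|a|\ge g(0)/2$ for $|r-R_j|<d$ and $t\in\hat I$.

Below, $n_0$ is always sufficiently large. Constants may depend on $k,M,\rho_0,d,\Omega$ and the model parameters, but never on $n_0$, $n$ or $\rho$.

**The dual problem.** Fix $j$. In the rest of this section, $x$ denotes the inward coordinate at $R_j$, that is, $r-R_1$ or $R_2-r$. Using a fixed cutoff, we modify $a$ and $\mu$ for $|x|\ge d/4$ so that they equal $1$ for $|x|\ge d/2$. We also put $a=1$ for $T\le t\le1$. On $\mathbf R\times(0,1)$ these functions are then bounded below, and each of their $x$-derivatives is bounded.

For real $\varphi\in C_c^\infty(-1,1)$, let $\psi$ solve
$$D\psi=\mathcal A\psi,\qquad\psi_t(x,0)=\varphi(x),\quad\psi_t(x,1)=0,\qquad\psi=0\ \text{ for }x\ge1.\tag{4.6}$$
After subtracting $(t-t^2/2)\varphi$, this is a Neumann problem for a wave equation in which $-x$ is time and $t$ is space. The Galerkin method and differentiation in $x$ give a unique solution in $C^\infty(\mathbf R;H^2(0,1))$. The estimates for the sidewise energy $\int_0^1(\psi_t^2+a\psi_x^2)\,dt$ involve no $t$-derivative of $a$. With $U=(\psi_t,\psi_x)$, they give
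$$\sup_{|x|\le1}\|\partial_x^lU(x,\cdot)\|_{L^2(0,1)}\le C_l\|\varphi\|_{H^{l+2}}.\tag{4.7}$$
They also show that $U$ and $U_x$ grow at most like $e^{C|x|}$.

Our candidate for $\mu u_0$ is the distribution $f$ defined by
$$\langle f,\varphi\rangle=\int_0^Te^{\eta t}y_j(t)\,(\mathcal A\psi)_x(0,t)\,dt.\quad\text{By (4.7),}\quad|\langle f,\varphi\rangle|\le C\sqrt T\|\varphi\|_{H^4}.\tag{4.8}$$
This choice comes from Green's identity
$$e^{\eta t}\mu\,\psi\,(D-\mathcal A)w=\partial_t\big[e^{\eta t}\mu(\psi w_t-w\psi_t)\big]-\partial_x\big[e^{\eta t}\mu a(\psi w_x-w\psi_x)\big].\tag{4.9}$$

The equation for $\psi$ can be written as $\mathcal L_\lambda(e^{\lambda x}U)=0$, where
$$\mathcal L_\lambda=J\partial_t-A(\partial_x-\lambda)-B,\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad A=\begin{pmatrix}1&0\\0&a\end{pmatrix},\quad B=\begin{pmatrix}0&0\\-\eta&(\mu a)_x/\mu\end{pmatrix}.$$
For real $V$ and all $\lambda$ above some constant $\lambda_0$,
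$$2\mathcal L_\lambda V\cdot V\ge\partial_t(2V_1V_2)-\partial_x(V_1^2+aV_2^2)+c\lambda|V|^2.\tag{4.10}$$
Consequently, if $V\in H^1(\mathbf R\times(0,1))$ and $V_1=0$ at $t=0,1$, then
$$\lambda\|V\|\le C\|\mathcal L_\lambda V\|.\tag{4.11}$$

A *characteristic* will mean a solution of $\gamma'=-\sqrt{a(\gamma,t)}$. The right-hand side is uniformly Lipschitz in $\gamma$. Let $X\le CT$ be the value at $t=0$ of the characteristic with $\gamma(T)=0$.

**Lemma 4.1.** *If $\gamma$ is a characteristic and $\varphi=0$ for $x>\gamma(0)$, then $\psi=0$ for $x>\gamma(t)$.*

*Proof.* Integrate (4.10) for $V=e^{\lambda x}U$ over $\{x>\gamma(t)\}$. The sides $t=0,1$ contribute nothing, and the curve contributes $\int(V_1-\sqrt aV_2)^2dt\ge0$. So $V=0$ in this region. ∎

We shall prove that $f$ is of class $C^k$ up to $x=X$ by testing it at one frequency at a time. Fix a level $n\ge n_0$, with its parameters $\xi,\tau,\dots$, and a point $x_0\in[-\frac14,X]$. In the next three lemmas,
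$$\varphi(x)=\chi_1\big((x-x_0)/\tau\big)\,\Psi\big(\xi(x-x_0)\big).\tag{4.12}$$
Here $\chi_1\in C_c^\infty(-1,1)$ equals $1$ on $[-\frac12,\frac12]$, and $\Psi$ is a fixed real Schwartz function with Fourier support in $\frac12\le|\zeta|\le2$. All estimates are uniform in $x_0$.

A quantity is *negligible* if it is $O(\xi^{-S})$ for every $S$; we also write $O(\xi^{-\infty})$. In proving such a bound for a given $S$, we may assume that $\xi$ is large in terms of $S$, because of (4.7).

Let $\Pi_{\mathcal B}$ be the projection onto $x$-frequencies in a set $\mathcal B$, and let $\mathcal B^+$ be the $\xi^{4/5}$-neighborhood of $\mathcal B$. A function $\varpi$ is *slow* if it is supported in $|x|\le\xi^{-1/2}$ and $|\partial_x^l\varpi|\le C_l\xi^{2l/3}$ for all $l$. For such a function, $\int_{|\zeta|\ge\xi^{4/5}}|\hat\varpi|$ is negligible. Hence
$$\|\Pi_{\mathcal B}(\varpi F)\|\le\sup|\varpi|\,\|\Pi_{\mathcal B^+}F\|+O(\xi^{-\infty})\|F\|.\tag{4.13}$$

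**Lemma 4.2.** *If $\varpi(x)$ is slow, the parts of $\varpi U$ and $\varpi\psi$ with frequencies outside $\xi/5\le|\zeta|\le5\xi$ are negligible in $L^2(\mathbf R\times(0,1))$.*

*Proof.* Fix $S\ge1$. Let $\vartheta$ be a Lipschitz function with values in $[0,1]$, equal to $0$ on $[\frac13,3]$ and to $1$ outside $[\frac14,4]$. Let $\Lambda$ be the Fourier multiplier with symbol $\xi^{S\vartheta(|\zeta|/\xi)}$. Put $\lambda=C_1S\log\xi$, with $C_1$ to be chosen.

Up to a constant factor, the operator $[\Lambda,a](\partial_x-\lambda)\Lambda^{-1}$ has the Fourier kernel
$$\widehat{(a-1)}(\zeta-\zeta',t)\Big(\frac{\Lambda(\zeta)}{\Lambda(\zeta')}-1\Big)(i\zeta'-\lambda).$$
It vanishes unless $|\zeta'|\le4\xi+|\zeta-\zeta'|$. For $|\zeta-\zeta'|\le\xi^{1/2}$, the middle factor is at most $CS\xi^{-1}\log\xi\,|\zeta-\zeta'|$ in modulus. The remaining range is negligible, since the first factor decays rapidly.

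By Young's inequality the operator has norm at most $CS\log\xi$ for large $\xi$, with $C$ independent of $S$ and $C_1$. The same holds for $[\Lambda,B]\Lambda^{-1}$. We may thus fix $C_1$, independently of $S$, so that (4.11) applied to $\Lambda V$ absorbs the commutators and gives $\|\Lambda V\|\le C\|\Lambda\mathcal L_\lambda V\|$.

Take $V=e^{\lambda x}\big(U-((1-t)\varphi,0)\big)$. Then $V_1=0$ at $t=0,1$, and
$$\mathcal L_\lambda V=e^{\lambda x}\big((1-t)\varphi',\ (1-\eta(1-t))\varphi\big).$$
By a translate of (4.13), $e^{\lambda x}\varphi$ and $e^{\lambda x}\varphi'$ are negligible at frequencies outside $\xi/3\le|\zeta|\le3\xi$. For large $n_0$ we have $C_1X\le\frac12$, so $e^{\lambda x_0}\le\xi^{S/2}$. It follows that
$$\|\Lambda(e^{\lambda x}U)\|\le C_S\,\xi^{1+S/2}.$$
The same bound holds for $e^{\lambda x}\psi=(\partial_x-\lambda)^{-1}(e^{\lambda x}\psi_x)$.

Outside $\xi/4\le|\zeta|\le4\xi$, both functions therefore have norm at most $C_S\xi^{1-S/2}$. Multiply by the slow function $\varpi e^{-\lambda x}$ and apply (4.13). Since $S$ is arbitrary, the lemma follows. ∎

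Next we show that the bursts of block $(n,j)$ stop $\psi$ from reaching the later part of the signal.

**Lemma 4.3.** *The function $(\mathcal A\psi)_x(0,\cdot)$ is negligible in $L^2(T_n,1)$.*

*Proof.* **Step 1. Freezing the coefficient in $x$.** Let $t_*$ be the time at which the bursts of block $(n,j)$ begin. Since $T-t_*\le C\tau$ and $\varphi=0$ for $x>X+\tau$, Lemma 4.1 shows that $U=0$ for $x\ge C_2\tau$ and $t\ge t_*$.

Multiply $e^{x/\tau}$ by cutoffs to obtain a slow function $\varpi$ that equals $e^{x/\tau}$ on $[-\xi^{-3/5},C_2\tau]$ and is supported in $[-2\xi^{-3/5},2C_2\tau]$. For $t\ge t_*$, the function $V=\varpi U$ satisfies
$$JV_t=A_0(\partial_x-\tau^{-1})V+F,\qquad A_0(t)=A(0,t),$$
where
$$F=(A-A_0)(\partial_x-\tau^{-1})V+BV-(\varpi'-\varpi/\tau)AU.$$
The last term is negligible, because $e^{x/\tau}\le\exp(-\xi^{1/15})$ on its support. On the support of $V$, the matrices $A-A_0$ and $B$ agree with slow functions of size $O(\xi^{-3/5})$ and $O(1)$, respectively. For $\mathcal B\subset[-6\xi,6\xi]$ and $s\ge t_*$, (4.13) gives
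$$\|\hat F\|_{L^2(\mathcal B\times(s,1))}\le C\xi^{2/5}\|\hat V\|_{L^2(\mathcal B^+\times(s,1))}+O(\xi^{-\infty}).\tag{4.14}$$

**Step 2. Resonance.** Let $a_*=g(M+\rho(R_j,t_*))$. By (A2), the sets
$$\mathcal B_q=\big\{\zeta:\ \xi/5\le|\zeta|\le5\xi,\ \big|\sqrt{a_*}\,|\zeta|-\omega_q\big|\le10c_*\xi/Q\big\},\qquad Q/200\le q\le Q,$$
cover $\xi/5\le|\zeta|\le5\xi$. Fix such a $q$, write $\omega=\omega_q\asymp\xi$, and let $I_q$ be the middle third of burst $q$.

Since $|\rho_t|\le1$ and $\tau\le\delta^2$, Taylor's formula, (4.2) and (A2) give, on $I_q$,
$$a(0,t)=a_*\big(1+b(t)\cos2\omega t\big)+O(\delta^2).$$
Here $b$ has constant sign, $|b|\asymp\delta$, and $|b'|\le C\delta/\ell\le C\delta^2\xi$. We claim that
$$\delta\xi\|w\|\le C\|Jw'-i\zeta A_0w\|\quad\text{for }w\in H_0^1(I_q;\mathbf C^2),\ \operatorname{dist}(\zeta,\mathcal B_q)\le\delta^2\xi.\tag{4.15}$$

By complex conjugation we may take $\zeta>0$. Put $F_0=Jw'-i\zeta A_0w$ and $\alpha_\pm=e^{\mp i\omega t}(w_1\pm\sqrt{a_*}w_2)$. Then
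$$\alpha'=\omega b\,Z(\omega t)\alpha+O(\delta^2\xi|\alpha|+|F_0|),\qquad Z(\theta)=\frac i2\cos2\theta\begin{pmatrix}1&-e^{-2i\theta}\\e^{2i\theta}&-1\end{pmatrix}.$$
The mean of $Z$ is the Hermitian matrix $\bar Z=\frac14\begin{pmatrix}0&-i\\i&0\end{pmatrix}$, whose square is $\frac1{16}\mathrm{Id}$.

Let $Z_1$ be a periodic primitive of $Z-\bar Z$, and put $\tilde\alpha=(\mathrm{Id}-bZ_1(\omega t))\alpha$. Then $|\tilde\alpha|\asymp|w|$ and $\tilde\alpha'=\omega b\bar Z\tilde\alpha+O(\delta^2\xi|\tilde\alpha|+|F_0|)$. Therefore
$$\frac d{dt}\big(\tilde\alpha^*\bar Z\tilde\alpha\big)=\frac{\omega b}8|\tilde\alpha|^2+O\big(\delta^2\xi|\tilde\alpha|^2+|F_0||\tilde\alpha|\big).$$
Integration over $I_q$ proves (4.15).

**Step 3. Decay behind the burst.** Fix an integer $L$, and divide $I_q$ into $L$ equal intervals $[s_l,s_{l+1}]$, $0\le l<L$. For $\zeta$ as in (4.15), the function $v=\hat V(\zeta,\cdot)$ satisfies
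$$Jv'=A_0(i\zeta-\tau^{-1})v+\hat F,\qquad v_1(1)=0.$$
Choose a cutoff $\theta_1$ supported in $(s_l,s_{l+1})$ and equal to $1$ on the middle half. Choose $\theta_2$ rising from $0$ to $1$ within that half. Both have derivatives bounded by $C_L/\ell$. In the next three displays, unmarked norms are taken in $L^2(s_l,1)$.

Applying (4.15) to $\theta_1v$ gives
$$\delta\xi\|\theta_1v\|\le C_L(\ell^{-1}\|v\|+\|\hat F\|).$$
Now multiply the equation for $\theta_2v$ by $\theta_2\bar v$, integrate, and take the real part. The boundary terms and the term containing $i\zeta$ vanish, so
$$\tau^{-1}\|\theta_2v\|\le C_L(\ell^{-1}\|\theta_1v\|+\|\hat F\|).$$
Since $\tau/(\ell^2\delta\xi)\asymp\xi^{-1/6}$ and $\ell\delta\xi\ge1$, these estimates combine to give
$$\|v\|_{L^2(s_{l+1},1)}\le C_L\big(\xi^{-1/6}\|v\|+\tau\|\hat F\|\big).$$

Let $\mathcal B^{(l)}$ be the $(L-l)\xi^{4/5}$-neighborhood of $\mathcal B_q$, with $\mathcal B^{(L)}=\mathcal B_q$. These frequencies are admissible in (4.15) for large $\xi$, because $\delta^2\xi=\xi^{14/15}$. Put $N_l=\|\hat V\|_{L^2(\mathcal B^{(l)}\times(s_l,1))}$. By (4.14) and $\tau\xi^{2/5}\le\xi^{-1/6}$,
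$$N_{l+1}\le C_L\xi^{-1/6}N_l+O(\xi^{-\infty}).$$
As $N_0\le C\xi^2$, we get $N_L\le C_L\xi^{2-L/6}$.

Sum over $q$, use Lemma 4.2 for the remaining frequencies, and recall that $L$ is arbitrary. This shows that $V$ is negligible in $L^2(\mathbf R\times(T_n,1))$. By interpolation with (4.7), so are all its $x$-derivatives and their traces at $x=0$. ∎

The earlier part of the signal oscillates too slowly to interact with $\psi$. This is where (4.3) is used.

**Lemma 4.4.** *We have*
$$\Big|\int_0^{T_n}e^{\eta t}Dy_j(t)\,\psi_x(0,t)\,dt\Big|\le C\xi^{-k-2}.$$

*Proof.* Let $I$ be an elementary interval of level at most $n$ on which $Dy_j\not\equiv0$. It is a ramp, or a burst of a block $(n',j')$. Define $h$ by (4.4) with the present $\xi=2^n$; this is at most the half-height of $\hat I$.

Let $I'$ be the set of points of $I$ at distance at least $\xi^{-4/5}$ from its ends. We have $|I|\ge c\xi^{-11/15}$, and $|\beta^{(l)}(z)|\le C_le^{-c/|z|}$ near $0$ in the sector $|\arg z|\le\pi/4$, with a similar bound near $1$. Hence $Dy_j$ is negligible on $I\setminus I'$ and on the discs of radius $h$ about the ends of $I'$. On every disc of radius $h$ centered in $I'$, $|Dy_j|\le C\xi^2$.

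Put $r_0=150(k+8)\xi^{-1}\log\xi$, and let $a_-$ be the infimum of $|a|$ on $\{|x|<r_0\}\times\hat I$, with $x$ complex. Then
$$r_0\le\sqrt{a_-}\,h/10.\tag{4.16}$$
For bursts this follows from (A3) and (4.3). For ramps it follows from (A1) when $n_0$ is large.

Define
$$\Theta_0=\frac{Dy_j}{(\mu a)(0,t)},\qquad\Theta_{l+1}(x,t)=\int_0^x\frac1{(\mu a)(x',t)}\int_0^{x'}\mu\,D\Theta_l\,dx''dx'.$$
Let $t_0\in I'$. Apply Cauchy's estimate in $t$ on $l$ nested discs about $t_0$, losing $h/(2l)$ in radius each time. Each application of $D$ then costs a factor at most $12l^2/h^2$. For $|x|<r_0$ and $|t-t_0|<h/2$, we get
$$|\Theta_l|\le\Big(\frac2{a_-}\Big)^l\Big(\frac{12l^2}{h^2}\Big)^l\frac{r_0^{2l}}{(2l)!}\sup_{|t-t_0|<h}|\Theta_0|\le2^{-l}\sup_{|t-t_0|<h}|\Theta_0|,$$
using $(2l)!\ge(2l/e)^{2l}$ and (4.16). Thus $\Theta=\sum_l\Theta_l$ is holomorphic there and bounded by $C\xi^2$. It satisfies
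$$D\Theta=\mathcal A\Theta,\qquad\mu a\Theta=Dy_j\ \text{ and }\ \Theta_x=0\ \text{ at }x=0.$$
Moreover, $\Theta$ and $\Theta_t$ are negligible at the ends of $I'$.

Put $L=\lfloor(k+8)\log\xi\rfloor$. We use the cutoff construction of Hörmander (1983, Section 1.3). Let $\chi(0)=1$, and let $-\chi'$ be the convolution of $L$ normalized indicator functions of intervals of length $r_0/(4L)$, placed so that its support is $[r_0/8,3r_0/8]$. Then $|\chi^{(l)}|\le(8L/r_0)^l$ for $l\le L-1$.

Integrating (4.9) with $w=\chi\Theta$ over $(0,r_0)\times I'$ gives
$$\int_Ie^{\eta t}Dy_j\,\psi_x(0,t)\,dt=-\int_{I'}\!\int e^{\eta t}\psi\,\mathcal G\,dx\,dt+O(\xi^{-\infty}),\qquad\mathcal G=(\mu a\chi'\Theta)_x+\mu a\chi'\Theta_x.$$
Here we used that $\psi$ and $\psi_t$ are bounded by a power of $\xi$, by (4.6) and (4.7).

Cauchy's estimates in $x$ on discs of radius $r_0/2$, together with Leibniz's rule, give $|\mathcal G|\le C\xi^4$ and
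$$|\partial_x^{L-3}\mathcal G|\le C\xi^2(10L/r_0)^{L-1}\le C\xi^2(\xi/15)^{L-1}.$$
Hence $\|\Pi_{\{|\zeta|\ge\xi/5\}}\mathcal G(\cdot,t)\|\le C\xi^43^{-L}\le C\xi^{-k-4}$.

In the double integral, replace $\psi$ by $\chi_1(x/\tau)\psi$. This function has $L^2$ norm at most $C\xi^2$, and its part with $|\zeta|<\xi/5$ is negligible by Lemma 4.2. The intervals $I$ are disjoint and their number is $O(\xi)$. Summing over them and using the Cauchy–Schwarz inequality proves the lemma. ∎

We now return to the unmodified coefficient (4.5) on $\Omega$.

**Proposition 4.5.** *There is a continuous map $\rho\mapsto u_0$ from $\mathcal K$ to $C^k(\overline\Omega)$ with the following properties. The image $u_0$ is radial, has compact support in $\Omega$, and satisfies*
$$\Big|\int_{R_1}^{R_2}u_0\varphi\mu\,dr\Big|\le C\sqrt T\,\|\varphi\|_{C^4[R_1-d/4,R_2+d/4]}.\tag{4.17}$$
*The solution of the linear Neumann problem $Du=\mathcal Au$ with data $(u_0,0)$ satisfies*
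$$(\mu au)(R_j,t)=Dy_j(t)\qquad(0\le t<T,\ j=1,2).\tag{4.18}$$

*Proof.* **The image.** Fix $j$, and let $\varphi$ be as in (4.12). Split the integral (4.8) at $T_n$. On $(0,T_n)$, write $(\mathcal A\psi)_x=D\psi_x$ and integrate by parts, noting that $D$ is symmetric for the weight $e^{\eta t}$. Lemmas 4.3 and 4.4 then give $|\langle f,\varphi\rangle|\le C\xi^{-k-2}$.

By (4.8) and $\xi\tau=\xi^{1/3}$, replacing the cutoff in (4.12) by $\chi_1(x)$ changes this pairing negligibly. Let $\Delta_n$ be the usual Littlewood–Paley operators. Taking for $\Psi$ the derivatives of their kernel, we obtain
$$|\partial_x^l\Delta_n(\chi_1f)|\le C2^{-n}\quad\text{on }[-\tfrac14,X],\qquad l\le k,\ n\ge n_0.\tag{4.19}$$

Write $\chi_1f=f^{\rm lo}+\sum_{n\ge n_0}\Delta_n(\chi_1f)$. The function $f^{\rm lo}$ is smooth, and $\|f^{\rm lo}\|_{H^{-4}}\le C\sqrt T$. The series converges in $C^k[-\frac14,X]$ to a function $f^{\rm hi}$ of norm at most $C2^{-n_0}\le C\sqrt T$. Continue $f^{\rm hi}$ to $x>X$ by its Taylor polynomial of degree $k$ at $X$, and put
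$$u_{0,j}=\chi_1(4x/d)\,(f^{\rm lo}+f^{\rm hi})/\mu.$$

Since $y=0$ during the initial pause, Lemma 4.1 shows that $f=0$ for $x<c\,2^{-2n_0/3}$. As $X<d/8$, the function $u_{0,j}$ has compact support in $(0,d/4)$, and $\mu u_{0,j}=f$ on $(0,X)$. Set $u_0=u_{0,1}+u_{0,2}$. The bounds on $f^{\rm lo}$ and $f^{\rm hi}$ give (4.17).

**Continuity.** Along a convergent sequence in $\mathcal K$, the coefficients and each of their $x$-derivatives converge uniformly. Hence the points $X$ converge. The sidewise energy estimate for differences shows that the distributions $\chi_1f$ converge in $H^{-5}$. So $f^{\rm lo}$ and each $\Delta_n(\chi_1f)$ converge in $C^k$, while (4.19) controls the tails uniformly.

**The boundary values.** Fix $n$. Let $u^\sharp$ solve $Du^\sharp=\mathcal Au^\sharp$ sidewise in $x>0$, $0<t<1$, with the coefficients of (4.6) and with
$$u^\sharp_t=0\ \text{ at }t=0,1,\qquad\mu au^\sharp=\mathbf 1_{(0,T_n)}Dy_j\ \text{ and }\ u^\sharp_x=0\ \text{ at }x=0.$$
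The Cauchy data lie in $H^1(0,1)\times L^2(0,1)$, so $u^\sharp$ has finite sidewise energy. For any test function $\varphi$, (4.9) gives
$$\int_0^1\mu u^\sharp(x,0)\varphi\,dx=\int_0^{T_n}e^{\eta t}Dy_j\,\psi_x(0,t)\,dt.$$

Let $\gamma_n$ be the characteristic with $\gamma_n(T_n)=0$; then $\gamma_n(0)<X$. If $\varphi$ is supported in $(0,\gamma_n(0))$, the right-hand side equals $\langle f,\varphi\rangle$ by Lemma 4.1. Thus $u^\sharp(\cdot,0)=u_0$ on $(0,\gamma_n(0))$.

In the triangle $\{0<t<T_n,\ 0<x<\gamma_n(t)\}$, the functions $u$ and $u^\sharp$ are therefore $H^1$ solutions with the same initial data and the same Neumann condition. The coefficient $a$ is $C^1$ on the closed triangle, and the third side is characteristic. Put $w=u-u^\sharp$. Integrating the equations for $w_t\pm\sqrt a\,w_x$ along characteristics and applying Grönwall's inequality gives $w=0$ in the triangle. This proves (4.18) on $[0,T_n]$, and $n$ is arbitrary. ∎

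## 5. Blow-up of the damped flow.

For $\rho\in\mathcal K$, let $u$ be the linear solution of Proposition 4.5. It is radial by uniqueness. Its high frequencies may be very large, but the Gaussian kernel sees $u$ only through analytic test functions. For holomorphic $\varphi$, put
$$\mathsf y_t(\varphi)=\sum_{j=1}^2y_j(t)\,\nu_j\varphi,\qquad v_t(\varphi)=\int_{R_1}^{R_2}u(t)\varphi\mu\,dr-\mathsf y_t(\varphi).$$
Define
$$\tilde\rho(r,t)=v_t(\Gamma_r(r,\cdot))=W[u(t)](r)-y(t)\cdot\phi(r).\tag{5.1}$$

**Lemma 5.1.** *For large $n_0$, the map $\rho\mapsto\tilde\rho$ is continuous from $\mathcal K$ into $\mathcal K$. Moreover, $v_t(\varphi)$ has a limit as $t\uparrow T$ for every polynomial $\varphi$.*

*Proof.* Integrate by parts in (2.1) and use (4.18). This gives
$$D\int u\varphi\mu\,dr=\int u\,\mathcal A\varphi\,\mu\,dr+\sum_jDy_j\,\nu_j\varphi.$$
The singular boundary terms therefore cancel in the equation for $v$:
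$$D[v_t(\varphi)]=(v_t+\mathsf y_t)(\mathcal A(t)\varphi),\qquad\partial_tv_t(\varphi)|_{t=0}=0.\tag{5.2}$$
With $k_\eta(t)=(1-e^{-\eta t})/\eta$, this reads
$$v_t(\varphi)=v_0(\varphi)+\int_0^tk_\eta(t-s)(v_s+\mathsf y_s)(\mathcal A(s)\varphi)\,ds.$$
Iteration, with $s_0=t$, leads to the series
$$v_t(\varphi)=v_0(\varphi)+\sum_{l\ge1}\int_{0<s_l<\dots<s_1<t}\ \prod_{i=1}^lk_\eta(s_{i-1}-s_i)\ (v_0+\mathsf y_{s_l})\big(\mathcal A(s_l)\cdots\mathcal A(s_1)\varphi\big)\,ds.\tag{5.3}$$

To justify it, use (A1) and Cauchy's estimates on $l$ nested neighborhoods:
$$\sup_{\mathcal O_{d/2}}|\mathcal A(s_l)\cdots\mathcal A(s_1)\varphi|\le(Cl^2)^l\sup_{\mathcal O_{3d/4}}|\varphi|.$$
The integral of the product of the kernels is at most $(CT)^{2l}/(2l)!$. By (4.17) and the boundedness of $y$, the $l$th term of (5.3) is thus at most $(CT^2)^l\sup_{\mathcal O_{3d/4}}|\varphi|$. The remainder after $l$ iterations obeys the same bound multiplied by $1+\sup_{s\le t}\|u(s)\|$, which is finite for $t<T$. So (5.3) holds when $T$ is small.

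For $t\in\hat I$, integrate instead along the path from $0$ to $\operatorname{Re}t$ and then to $t$. This path has length at most $2T$, so the bounds persist. Each term is holomorphic in $\hat I$, by Cauchy's theorem and induction on $l$. For all real or complex $t$ under consideration, we conclude that
$$|v_t(\varphi)|\le C\sqrt T\sup_{\mathcal O_{3d/4}}|\varphi|.\tag{5.4}$$

For real $t$, (5.2) and (5.4) give $|\partial_t^2v_t(\varphi)|\le C\sup_{\mathcal O_d}|\varphi|$. In particular the limit at $T$ exists. Taking $\varphi=\Gamma_r(r,\cdot)$ with $r\in\mathcal O_d$, we find that $\tilde\rho$ has the required holomorphy and that
$$|\tilde\rho|\le C\sqrt T\le\rho_0,\qquad|\tilde\rho_{tt}|\le C\le1/T.$$
Hence $\tilde\rho\in\mathcal K$.

Finally, consider a convergent sequence in $\mathcal K$. The coefficients converge uniformly and the images converge in $C^k$. By (2.3) applied to differences, the solutions converge in $C([0,T'];L^2)$ for each $T'<T$. The functions $\tilde\rho$ therefore converge pointwise, and by compactness they converge in $\mathcal K$. ∎

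We arrive at the second main result.

**Theorem 5.2.** *Let $N\ge2$, $p\in[1,2)$ and $\eta,\varepsilon,\sigma>0$. Let $\Omega=\{R_1<|x|<R_2\}$ satisfy (4.2); for each $R_1>0$, this holds for all $R_2>R_1$ outside a discrete set. For every integer $k\ge2$ and every $T_0>0$, there is a radial image $u_0\in C_c^k(\Omega)$ whose maximal solution of (1.2) satisfies*
$$T_*<T_0\qquad\text{and}\qquad\limsup_{t\uparrow T_*}\|u(t)\|_{L^1(\Omega)}=\infty.$$
*In particular, (1.2) has no weak solution on $[0,T_0]$.*

*Proof.* **Existence.** Choose $n_0$ so large that all the preceding statements hold and $T<T_0$. By Lemma 5.1 and Schauder's theorem, some $\rho\in\mathcal K$ satisfies $\tilde\rho=\rho$. By (4.5) and (5.1), its coefficient is $a=g(W[u])=a[u]$. So $u$ solves (1.2) on $[0,T)$, and by Theorem 2.4 it is the only solution there.

**Blow-up.** We have $y(T_n)=0$, while $y(T_n')=Y^1$ at the end $T_n'$ of the next ramp. Both times tend to $T$. By Lemma 5.1, for every polynomial $\varphi$,
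$$\int_{R_1}^{R_2}\big(u(T_n')-u(T_n)\big)\varphi\mu\,dr\longrightarrow Y_1^1\varphi'(R_1)-Y_2^1\varphi'(R_2).$$
If $u$ were bounded in $L^1$, the right-hand side would be bounded by a multiple of $\max_{[R_1,R_2]}|\varphi|$. This is impossible, since $Y^1\ne0$ and polynomials are dense in $C^1[R_1,R_2]$. Hence $u$ is unbounded in $L^1$, and $T_*=T$. ∎

**Remark 5.3.** The construction uses only that $g$ is even, positive and real analytic, with $\inf g=0$. One then chooses $M$ satisfying (4.3) and $g'(M)\ne0$. The uniqueness argument applies to such $g$ as well. Theorem 5.2 therefore also holds for the Perona–Malik diffusivity $g(s)=1/(1+s^2/s_0^2)$, on the same domains and with extension by zero.

## 6. Conclusion.

With extension by zero, the damped flow is uniquely solvable for $H^1$ images on bounded Lipschitz domains, and its life span is bounded below in terms of $\|u_0-\bar u_0\|_{L^2}$. It is global under (1.4), and it converges exponentially to the mean when (1.4) is strict. For $p<2$, no value of the damping parameter makes it global for all $C^k$ images on shells satisfying (4.2).

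We do not claim that the constant $\kappa$ is optimal. The counterexample uses radial symmetry and two boundary components. It does not settle whether blow-up occurs for $C^\infty$ images, on rectangles, or with extension by reflection.
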